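# A Width-Independent Spectral Gap Above the Gauge Modes of Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact parameter symmetries of Transformers have been classified. A classification does not exclude *approximate* symmetries, that is, directions off the gauge orbit along which the function barely changes. We determine these for causal Transformers of any fixed depth and head size on Gaussian inputs, with residual connections, RMSNorm, rotary positions, grouped queries, and plain or gated feed-forward layers. Start from arbitrary weights of bounded spectral norm and add Gaussian noise of arbitrarily small fixed relative size. If activations are centered, which is automatic for tanh, then with high probability the kernel of the Fisher information is the gauge tangent space, and all other eigenvalues lie between two positive constants independent of the width $d$. For uncentered GELU and SwiGLU models the gap is at least $d^{-C}$ whenever no unit saturates, and for GELU a polynomial loss is unavoidable. Training the output map creates one approximate symmetry: the $\mathrm O(d)$ symmetry of the residual stream enlarges to $\mathrm{GL}(d)$. Up to boundedly many eigenvalues, the spectrum then consists of three bands, at $0$, $\Theta(1/d)$ and $\Theta(1)$.

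## 1 Introduction

A change of basis inside an attention head leaves a Transformer's function unchanged, so every loss has flat directions. The paper *Maximal Gauge Symmetry in Transformer Architectures* (Anonymous) describes this gauge group and proposes that sharpness, optimization and compression be studied on the quotient by it. It reports that the non-gauge transformations it tests have a large effect. It leaves non-degeneracy of the Hessian on the quotient as a hypothesis (its Remark E.2).

That program needs more than a list of exact symmetries. A direction of exponentially small curvature is redundant for an optimizer, for a compressor and for floating-point arithmetic, yet no exact classification detects it. Deep residual networks offer many candidates, since all layers write to one stream and a change in one might be nearly undone by the others. The strongest identifiability theorem for decoders (Konda, 2026b) uses an expansion at infinite input norm and explicitly leaves stability untreated.

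We ask whether the spectrum has a gap above its gauge zeros, and how that gap depends on the width.

**Our Contributions.**

1. **A width-independent gap.** For centered Transformers with smoothed weights, the condition number on the gauge quotient is bounded independently of width (Theorem 3.2).
2. **The cost of omitting centering.** Standard GELU and SwiGLU models have an inverse-polynomial gap (Theorem 4.1). For GELU the gap does close polynomially (Proposition 4.2).
3. **The approximate symmetry of the residual stream.** With a trainable output map, normalization breaks $\mathrm{GL}(d)$ only at order $1/d$, and there are no further soft directions (Theorem 4.3).
4. **Consequences for optimization and compression.** The gap appears with $d^{1+\epsilon}$ training sequences, gives a width-independent local convergence rate, and limits compression beyond gauge-fixing (Section 5).

## 2 Transformer Architecture and Mathematical Framework

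### 2.1 Attention and Feed-Forward Sublayers

Tokens are the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$, and $|\cdot|$ is the Euclidean or Frobenius norm. RMSNorm acts on rows by $N(h)=h/r$, where $r=(\varepsilon+|h|^2/d)^{1/2}$ and $\varepsilon>0$. We write $\hat H=N(H)$. A model with $L$ blocks computes

$$H^0=XW_E,\qquad Z^l=\hat H^{l-1}W^l_{\rm in},\qquad H^l=H^{l-1}+a^lW^l_{\rm out},\qquad f_\theta=H^{2L}. \tag{1}$$

For odd $l$, the matrix $a^l$ concatenates the outputs of causal softmax heads. There are $m_A$ key–value groups, each with $n_q$ query heads. A group owns the blocks $W_Q^{(1)},\dots,W_Q^{(n_q)},W_K\in\mathbb R^{d\times d_k}$ and $W_V\in\mathbb R^{d\times d_v}$ of $W_{\rm in}$. Its head $\alpha$ uses the scores

$$\hat H_tW_Q^{(\alpha)}R^{\,t-s}W_K^\top\hat H_s^\top/\sqrt{d_k},\qquad s\le t.$$

Here $R$ is a fixed orthogonal matrix: the one-step RoPE rotation, or the identity.

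For even $l$, there are $m_F$ neurons. They are either all *plain*, computing $\sigma(y)$ from one column of $Z^l$, or all *gated*, computing $\sigma(y)\nu$ from two columns.

We call (1) the **standard model**. The **centered model** replaces $a^l$ by $a^l-\mathbb E_Xa^l$, with the mean taken position by position at the current weights. For plain neurons with odd $\sigma$, every $a^l$ is an odd function of $X$, so the two models coincide.

### 2.2 Assumptions for the Spectral Gap

| ID | Mathematical statement | Examples |
|---|---|---|
| A1 | $n\ge2$; no biases; gains absorbed into $W_{\rm in}$ | LLaMA-style blocks |
| A2 | $L,n,n_q,d_k,d_v,R$ fixed; $d/B\le m_A\le Bd$; $2d\le m_F\le Bd$ | Width grows by adding heads |
| A3 | $\sigma$ is real analytic; each derivative of order $\ge1$ is bounded; $1,\sigma,\sigma'$ are linearly independent over $\mathbb R[z]$ | tanh, GELU, SiLU |
| A4 | Each $W_{\rm in},W_{\rm out}$ equals $W_0+\tau G/\sqrt d$, with $W_0$ deterministic, $\lVert W_0\rVert_{\rm op}\le B$, and independent standard Gaussian entries in $G$; $W_E$ is deterministic with singular values in $[1/B,B]$ | $W_0=0$ is Gaussian initialization; $W_0$ may be trained |
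| A5 | $X$ has independent standard Gaussian entries | Soft tokens |

*Table 1: Standing assumptions. The examples for A3 are verified in Appendix A.1.*

The noise level $\tau>0$ is any fixed number. Constants $c,C>0$ depend on $B,\tau,\varepsilon,\sigma$ and the fixed quantities in A2, and never on $d$ or $W_0$. "With high probability" (whp) means with probability at least $1-Cd^{-2}$ over the noise.

## 3 The Spectral Gap on the Gauge Quotient

For a direction $\xi$ in the space of all weights, including $W_E$, let $\delta$ denote the derivative along $\xi$. The Fisher form is

$$\mathcal F_\theta(\xi)=\mathbb E_X|\delta f_\theta(X)|^2 .$$

It is the Hessian at $\theta'=\theta$ of the loss $\ell(\theta')=\tfrac12\mathbb E_X|f_{\theta'}-f_\theta|^2$.

**Definition 3.1 (Gauge Directions).** The space $\mathfrak g_\theta$ is spanned by the following directions, one family for each key–value group:

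$$\delta W_Q^{(\alpha)}=W_Q^{(\alpha)}A,\quad \delta W_K=-W_KA^\top,\quad \delta W_V=W_VA',\quad \delta W_O^{(\alpha)}=-A'W_O^{(\alpha)}.$$

Here $AR=RA$, the matrix $A'$ is arbitrary, and $W_O^{(\alpha)}$ is the head's block of $W_{\rm out}$. Each gated neuron adds the opposite rescaling of its $\nu$-column and its output row.

These directions generate transformations that preserve $f_\theta$, so $\mathfrak g_\theta\subseteq\ker\mathcal F_\theta$.

**Theorem 3.2 (Width-Independent Spectral Gap).** *For the centered model under A1–A5, whp, every direction $\xi$ satisfies*

$$c\,\operatorname{dist}(\xi,\mathfrak g_\theta)^2\;\le\;\mathcal F_\theta(\xi)\;\le\;C\,\operatorname{dist}(\xi,\mathfrak g_\theta)^2 .$$

*Proof sketch.* At a given sublayer, everything that earlier layers can contribute to $\delta f$ lies in a function space of polynomial dimension. That space is fixed before the sublayer's noise is drawn. Independent tokens have nearly orthogonal centered states, so the high Hermite components of the new nonlinearities are almost orthogonal to this space. Testing against them isolates the sublayer's own contribution. We remove the sublayers from last to first, and then recover the input weights from first to last. A multiplier calculus on Gaussian Sobolev spaces keeps all constants independent of $d$. *Complete proof in Appendices A and B.* □

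**Corollary 3.3 (Exact Nullity).** *Let $\mathfrak c_R$ be the space of matrices commuting with $R$. Whp the Hessian has exactly*

$$\dim\mathfrak g_\theta=L\,m_A(\dim\mathfrak c_R+d_v^2)+L\,m_F\mathbf 1_{\rm gated}$$

*zero eigenvalues, and its remaining $\Theta(d^2)$ eigenvalues lie in $[c,C]$.*

The count holds because all blocks have full rank (Lemma A.1). For $h$ ordinary heads and plain neurons it equals $Lh(d_k^2+d_v^2)$, the number predicted by Anonymous.

## 4 Architectural Extensions and Approximate Symmetry

### 4.1 Uncentered Activations

Fix $B'$. Call $\theta$ *unsaturated* if, for every $l$,

$$\mathbb E_X|H^l|^2\le B'd,\qquad \mathbb E_X\exp\big(|Z^l|_\infty^2/B'\big)\le d^{B'}, \tag{2}$$

where $|\cdot|_\infty$ is the largest absolute entry. Constants may now depend on $B'$.

**Theorem 4.1 (Polynomial Gap).** *For the standard model under A1–A5, whp the following holds: if $\theta$ is unsaturated, then*

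$$\mathcal F_\theta(\xi)\ge d^{-C}\operatorname{dist}(\xi,\mathfrak g_\theta)^2\quad\text{for all }\xi.$$

*When all $W_0=0$, the weights are unsaturated whp for a suitable $B'$.* Proof in Appendices B and C.1.

**Proposition 4.2 (The Gap Closes without Centering).** *Consider the standard model with plain GELU neurons, all $W_0=0$, and $L\ge2$. With probability tending to one, there is a $d$-dimensional subspace of $\mathfrak g_\theta^\perp$ on which $\mathcal F_\theta(\xi)\le d^{-c}|\xi|^2$.* Proof in Appendix C.2.

The mean of one feed-forward layer acts as a random bias in the next, and the most negative bias nearly switches off a neuron. Theorem 3.2 shows that removing the means restores a constant gap.

### 4.2 A Trainable Output Map

Now let $f_\theta=H^{2L}W_U$, where $W_U\in\mathbb R^{d\times d}$ is trainable and has singular values in $[1/B,B]$. Rotations of the residual stream become exact symmetries (Ashkboos et al., 2024). Other changes of basis fail to commute with RMSNorm, but only weakly.

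**Theorem 4.3 (Three Spectral Bands).** *For the centered model with this output map, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal F_\theta$. Put*

$$k_0=\dim\mathfrak g_\theta+\tfrac12d(d-1),\qquad k_1=\dim\mathfrak g_\theta+d^2.$$

*Under A1–A5, whp,*

$$\begin{aligned}
&\lambda_k=0 &&\text{for } k\le k_0,\\
&c/d\le\lambda_k\le C/d &&\text{for } k_0+2Ln<k\le k_1-2Ln,\\
&c\le\lambda_k\le C &&\text{for } k>k_1 .
\end{aligned}$$

Proof in Appendix C.3.

The middle band has about $d^2/2$ eigenvalues. Asymptotically, there are as many of these approximate symmetry directions as exact ones.

## 5 Implications for Optimization and Loss Landscape Geometry

This section uses the setting and the event of Theorem 3.2. Proofs appear in Appendix D.

### 5.1 Hessian Nullspace from Finite Data

**Corollary 5.1 (Nearly Optimal Sample Size).** *Fix $\epsilon>0$ and label at least $d^{1+\epsilon}$ independent inputs by $f_\theta$. With probability tending to one, the Hessian at $\theta$ of the empirical mean squared loss has kernel $\mathfrak g_\theta$, and its other eigenvalues are at least $c$. With fewer than $d/n$ inputs, the kernel is strictly larger.*

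### 5.2 Optimization near an Orbit

**Corollary 5.2 (Width-Independent Rate).** *There are a step size and a constant $c'>0$, both independent of $d$, with the following property. Gradient descent on $\ell$, started sufficiently near $\theta$, converges to the gauge orbit of $\theta$ and satisfies $\ell_k\le(1-c')^k\ell_0$. The neighborhood may depend on $d$.*

### 5.3 Limits of Compression

**Corollary 5.3 (No Further Parameter Can Be Removed).** *Let $0<t\le d^{-C}$. Suppose the ball of radius $t$ about $\theta$ is encoded continuously by fewer than $\dim\mathfrak g_\theta^\perp$ real numbers. Then every decoder has $L^2$ function error at least $ct$ somewhere in the ball.*

## 6 Related Work

Tran et al. (2025) classified the exact symmetries of one multi-head layer. Tran et al. (2026) treated rotary positions, and Nguyen and Montúfar (2026) treated grouped queries. Henry et al. (2025) and Konda (2026a) studied deep stacks of attention layers. The latter also computed how Jacobian singular values vanish near query–key collapse at fixed width. Konda (2026b) proved generic identifiability of LLaMA-style decoders and found the generic rank of their differential. That theorem is global and qualitative, while ours is local and bounds every nonzero singular value. We know of no earlier lower bound with controlled width dependence for a deep Transformer.

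Zhong et al. (2017) proved local strong convexity around a teacher with one hidden layer, and Pennington and Worah (2018) computed a one-hidden-layer Fisher spectrum. Karakida et al. (2019a,b) found the mean and the largest eigenvalues for deep random networks, including outliers caused by uncentered activations. The benefit of centering for conditioning goes back to LeCun et al. (1991). Kühn and Rosenow (2026) explain small Hessian eigenvalues as weakly broken symmetries. Theorem 4.3 gives a rigorous instance of that picture, with a matching count.

Our weight model follows smoothed analysis (Spielman and Teng, 2004). Decorrelation of high Hermite components along nearly orthogonal directions is the mechanism behind statistical-query lower bounds (Diakonikolas et al., 2017). We use it with the roles of weights and inputs exchanged. Appendix A.3 adapts the Maurey–Pisier rotation argument (Pisier, 1986).

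## 7 Discussion and Future Directions

The constants are not optimized, and the proof gives no useful control of their dependence on depth, head size, noise level or rotary frequencies. The theorems therefore describe scaling in width, and they give no numerical bound for a released checkpoint. They also assume Gaussian inputs and squared loss.

Three extensions remain open here: polynomial dependence on depth, natural-language input distributions, and a global inequality comparing distance between functions with distance between orbits.

## 8 Conclusion

In a wide centered Transformer with smoothed weights, gauge symmetry accounts for all the flat and nearly flat directions at an exact fit. Uncentered activations can make the gap polynomially small. A trainable output map adds a weakly broken $\mathrm{GL}(d)$ symmetry, with curvature of order $1/d$.

## A Mathematical Framework and A Priori Estimates

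We prove Theorems 3.2 and 4.1 together. Case **(C)** is the centered model, and case **(U)** is the standard model under (2). Put $a^\circ=a-\mathbb E_Xa$ in (C) and $a^\circ=a$ in (U).

For a function $F$ of $X$, define

$$\|F\|^2=\mathbb E_X|F|^2,\qquad \|F\|_k^2=\sum_{j\le k}\|\nabla^jF\|^2,\qquad \|F\|_*=\|F-\mathbb E[F\mid x_1]\|.$$

Derivative tensors carry the Frobenius norm, and Lebesgue norms are written $\|\cdot\|_{L^p}$. A function is *tempered* if it is bounded by $(d+|X|)^C$. When the weights have bounded spectral norm, the hidden states and their derivatives of any fixed order in $X$ and $\theta$ are tempered.

### A.1 Cells and Gates

A *cell* is a key–value group with its heads, or a single neuron. Cell $u$ owns a block $W_{{\rm in},u}$ with boundedly many columns. It outputs $\phi(Z_u)$, where $\phi$ is a fixed smooth map with polynomially bounded derivatives.

The lower bound uses only the output at position two. Write $h^l=H_2^l$ and $h_1^l=H^l_1$. Every sublayer has the form

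$$h^l=h^{l-1}+e^l(x_1)+\sum_{u,\alpha}\rho(y_{u\alpha})\,\nu_uW_{u\alpha}, \tag{3}$$

where the $W_{u\alpha}$ are the row blocks of $W_{\rm out}$. The term $e^l$ contains the first token's values and the centering constants. With $\hat h,\hat h_1$ taken at level $l-1$, the cell variables $z_u$ are as follows.

- **Attention.** Here $z=(q_1,\dots,q_{n_q},\kappa,\nu)$, with
$$q_\alpha=\hat hW_Q^{(\alpha)},\qquad \kappa=\hat hW_K-\hat h_1W_KR^\top,\qquad \nu=(\hat h-\hat h_1)W_V.$$
The score difference is $y_\alpha=q_\alpha\kappa^\top/\sqrt{d_k}$, and $\rho$ is the logistic function $\mathsf s$.
- **Gated neuron.** Here $z=(y,\nu)=\hat hW_{{\rm in},u}$ and $\rho=\sigma$.
- **Plain neuron.** Here $z=y=\hat hW_{{\rm in},u}$, $\nu=1$ and $\rho=\sigma$.

A *gate system* is a finite list $\Psi_1,\dots,\Psi_J$ of analytic functions of $z$, of polynomial growth, such that $\Psi_0=1,\Psi_1,\dots,\Psi_J$ are linearly independent over $\mathbb R[z]$. We use three:

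1. $\{\rho(y_\alpha),\rho'(y_\alpha)\}_\alpha$;
2. $\{\tanh\nu_{(1)}\}$, where $\nu_{(1)}$ is the first coordinate of a nonconstant $\nu$;
3. $\{\sigma(y)\nu\}$, for neurons.

For neurons, systems 1 and 3 are independent by A3. System 2 is independent because tanh is not rational. For attention, $\mathsf s(y_\alpha)$ is transcendental in $q_\alpha$, the other heads' gates do not involve $q_\alpha$, and $\mathsf s'=\mathsf s-\mathsf s^2$. This gives independence of system 1.

To check A3 for tanh and SiLU, note that $\sigma$ and $\sigma'$ have degrees one and two in a logistic function. For GELU, let $\Phi$ be the normal distribution function and suppose $P_0+P_1z\Phi+P_2(\Phi+z\Phi')=0$. Letting $z\to-\infty$ gives $P_0=0$. Letting $z\to+\infty$ gives $zP_1+P_2=0$. What remains forces $P_2=P_1=0$.

### A.2 Regular Weights

A prime on a hidden state means that $x_2$ has been resampled independently.

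**Lemma A.1.** *Whp the following hold in every sublayer.*

- **(W1)** *The matrices $W_{\rm in}$, $W_{\rm out}$ and $G/\sqrt d$ have spectral norm at most $C$.*
- **(W2)** *Every $W_{{\rm in},u}$ and $W_{u\alpha}$ has smallest singular value at least $c$.*
- **(W3)** *In a feed-forward sublayer, any $\lceil3d/2\rceil$ rows of $W_{\rm out}$ form a matrix with smallest singular value at least $c$.*
- **(W4)** $\mathbb P_{X,X'}(|h^l-h'^l|\le c\sqrt d)\le e^{-cd}$.

*Proof.* (W1) is the standard norm bound for Gaussian matrices.

Consider a $k\times k'$ submatrix $W$ with $k\ge d$, transposing if necessary. For a unit vector $b$, bounding the Gaussian density by its maximum gives $\mathbb P(|Wb|\le2\eta)\le(C\eta)^k$. On (W1), it suffices to test a net of $(C/\eta)^{k'}$ unit vectors. There are at most $2^{Cd}$ submatrices, and $k-k'\ge d/2$ for large $d$. A small constant $\eta$ therefore gives (W2) and (W3).

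For (W4), fix both inputs and put $D^l=h^l-h'^l=D^{l-1}+(a_2-a_2')W_{\rm out}$. If $|a_2-a_2'|\le|D^{l-1}|/(2C)$, then (W1) gives $|D^l|\ge|D^{l-1}|/2$. Otherwise the same density bound, applied to the noise in $W_{\rm out}$, gives $|D^l|\ge c|D^{l-1}|$ except with probability $e^{-d}$. Also $|D^0|\ge c\sqrt d$ except with probability $e^{-d}$. Fubini's theorem and Markov's inequality finish the proof. □

We call $\theta$ *regular* if (W1)–(W4) hold, together with (2) in case (U). Regularity through sublayer $l$ depends only on the weights through that sublayer.

### A.3 Dimension-Free Upper Bounds

All functions in this subsection are smooth with polynomially bounded derivatives. A family of matrix-valued functions $M(X)$, of any sizes, is a family of *multipliers* if for each $k$ there are $k',C$, uniform over the family, with

$$\|Mg\|_k\le C\|g\|_{k'}\quad\text{for all }g.$$

A vector- or tensor-valued $v$ is a *vector multiplier* if $g\mapsto gv$ has this property for scalar $g$.

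Bounded constant matrices are multipliers. The class is closed under boundedly many sums and products, and under arbitrary direct sums within a family. Hence it is closed under tensor products. Applying tensor powers to $g=1$ shows that a vector multiplier has bounded moments of every order.

**Lemma A.2.**

1. *If $v$ is a vector multiplier, then so is $\nabla v$, and $g\mapsto\langle g,v\rangle$ is a multiplier.*
2. *If, in addition, $v$ has bounded dimension and $\varphi$ is a fixed function with polynomially bounded derivatives, then $\varphi(v)$ is a multiplier.*
3. *If $\mathbb Ev=0$ and $\nabla v$ is a vector multiplier, then so is $v$.*

*Proof.* The identity $g\nabla v=\nabla(gv)-\nabla g\otimes v$ proves the first claim. Together with Leibniz's rule, it shows that $v$ is a vector multiplier exactly when, for each $j$, there are $k',C$ with

$$\|g\,\nabla^jv\|\le C\|g\|_{k'}. \tag{4}$$

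Leibniz's rule and (4), applied componentwise, also bound $\langle g,v\rangle$. By the chain rule, $|\nabla^j\varphi(v)|$ is bounded by a finite sum of norms of tensor products of $v$ and its derivatives. This proves part 2.

For part 3, only (4) with $j=0$ remains. Take an independent copy $\tilde X$ and set

$$U=X\cos\vartheta+\tilde X\sin\vartheta,\qquad V=-X\sin\vartheta+\tilde X\cos\vartheta.$$

These are independent standard Gaussians, and $X=U\cos\vartheta-V\sin\vartheta$. Since $v(X)=\mathbb E_{\tilde X}[v(X)-v(\tilde X)]$,

$$\|gv\|^2\le\frac\pi2\int_0^{\pi/2}\mathbb E\big[g(X)^2\,|\nabla v(U)V|^2\big]\,d\vartheta .$$

For a standard normal $t$, integration by parts gives $\mathbb E[t^2w^2]\le2\mathbb Ew^2+4\mathbb E(w')^2$. Apply this in $V$ along the singular directions of $\nabla v(U)$. The integrand is then at most

$$\mathbb E\big[|\nabla v(U)|^2\,(2g(X)^2+4|\nabla g(X)|^2)\big].$$

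Now fix $V$ and use the multiplier bound for $\nabla v$ in the variable $U$. Averaging over $V$ gives $C\|g\|_{k'+1}^2$. □

**Lemma A.3.** *In case (C), assume (W1). For constant linear maps $S$ of Frobenius norm at most one, the functions $S(H^l)$, $S(\hat H^l)$ and $S(a^{\circ,l})$ are vector multipliers. The input Jacobians of $H^l,\hat H^l,a^l$ and their transposes are multipliers. Moreover,*

$$\|\delta H^l\|_k+\|\delta Z^l\|_k\le C_k|\xi|. \tag{5}$$

*Proof.* Suppose $J=\nabla H^{l-1}$ and $J^\top$ are multipliers, as they are for $l=1$. Applying $J^\top$ to the columns of $gS^\top$ shows that $\nabla S(H^{l-1})$ is a vector multiplier. Since $\mathbb EH^{l-1}=0$, so is $S(H^{l-1})$.

In particular $v_t=H_t^{l-1}/\sqrt d$ is a vector multiplier. By Lemma A.2, so are $r_t^{\pm1}=(\varepsilon+|v_t|^2)^{\pm1/2}$. Hence the symmetric matrix

$$DN=r_t^{-1}I-r_t^{-3}v_t^\top v_t$$

is a multiplier, and $S(\hat H^{l-1})$ is a vector multiplier.

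This covers each $Z_u$, uniformly in $u$. Therefore the block-diagonal matrix $D\phi=\bigoplus_uD\phi(Z_u)$ and its transpose are multipliers. The chain rule gives the claim for the Jacobians of $a^l$ and $H^l$. Lemma A.2(3) then gives it for $S(a^{\circ,l})$.

Finally, $\delta H^0=X\delta W_E$, and (5) follows inductively from

$$\begin{aligned}
\delta Z^l&=(DN\,\delta H^{l-1})W_{\rm in}+\hat H^{l-1}\delta W_{\rm in},\qquad \delta a=D\phi\,\delta Z^l,\\
\delta H^l&=\delta H^{l-1}+(\delta a-\mathbb E\delta a)W_{\rm out}+a^\circ\delta W_{\rm out}.
\end{aligned}\tag{6}$$

□

Together with gauge invariance, (5) proves the upper bound in Theorem 3.2.

### A.4 Near-Orthogonality of Hidden States

At a given level, let $\Pi(x_1)$ be the orthogonal projection onto the complement of $\operatorname{span}\{\hat h_1,\mathbb E[\hat h\mid x_1]\}$. Put $Y=\hat h\Pi$. Then $\mathbb E[Y\mid x_1]=0$ and $|Y|\le\sqrt d$.

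**Lemma A.4.** *Assume regularity through this level, and put $\bar r=\mathbb Er(h)$. Then $\sqrt\varepsilon\le\bar r\le C$, and for every $p\ge1$ and every unit vector $b$,*

$$\|r-\bar r\|_{L^p}\le C_pd^{-0.4},\qquad \|Yb\|_{L^p}\le C_pd^{0.1},\qquad \|\langle Y,Y'\rangle\|_{L^p}\le C_pd^{0.6}.$$

*There is also $c_0>0$ such that $\mathbb P_X(|Y|<c_0\sqrt d)\le C_pd^{-p}$ for every $p$.*

*Proof.* By Lemma A.3 or (2), we have $\mathbb E|h|^2\le Cd$, and every moment of $\max_l|Z^l|_\infty$ is $d^{o(1)}$. The input Jacobians of $h$ and $\hat h$ have spectral norm at most $C(1+\max_l|Z^l|_\infty)^C$. This bound has $L^p$ norm at most $C_pd^{0.1}$.

The Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ (Pisier, 1986) now gives the three norm bounds. For the last two, apply it in $x_2$ with the other variables fixed.

The same inequality shows that $|Y|-|Y'|$ and $(\hat h-\hat h')(I-\Pi)$ have $L^p$ norm at most $C_pd^{0.1}$. On the ball $\{r\le C\}$ we have $DN\succeq\varepsilon C^{-3}I$, so $|\hat h-\hat h'|\ge c|h-h'|$ there. By (W4), it follows that $|Y|+|Y'|\ge c\sqrt d$ outside a set of probability $O(d^{-p})$, for every $p$. This proves the last claim. □

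**The first row.** In Lemma B.6 we also need the first row at feed-forward sublayers. Property (W4) and Lemmas A.4, B.1, B.2 and B.4 hold for it with the same proofs: $x_1$ plays the role of $x_2$, no token is conditioned on, and $\Pi$ removes only the mean. We include these versions in all events below.

## B Complete Proofs for the Spectral Gap

### B.1 Separation of a Sublayer from Its Predecessors

Fix sublayer $l$, and take $Y$ and $\Pi$ at level $l-1$. Let $G_u$ be the noise in $W_{{\rm in},u}$. Write

$$z_u=b_u+\tau YG_u/\sqrt d .$$

The shift $b_u$ depends on $G_u$ only through $(I-\Pi)G_u$. For an integer $i\ge1$, put $T_i=i$ in (C) and $T_i=i\sqrt{\log d}$ in (U). Define

$$\chi_u^{(i)}=\mathbf 1\{|b_u|\le T_i,\ |Y|\ge c_0\sqrt d\}.$$

**Lemma B.1.** *Whp, if $\theta$ is regular, then $\sum_u|b_u|^2\le Cd$ for every $X$. Moreover, for all $u$, we have $\mathbb E_X|b_u|^2\le C$ in (C), and $\mathbb E_Xe^{|b_u|^2/C}\le d^C$ in (U).*

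*Proof.* The first claim follows from (W1). The others hold for $z_u$ by Lemma A.3 or (2), so it remains to treat $\eta_u=YG_u/\sqrt d$.

In (C), we have $\|\eta_u\|=|\Sigma^{1/2}G_u|$, where $\Sigma=\mathbb E[Y^\top Y]/d$. This matrix has trace at most one and, by Lemma A.4, spectral norm at most $Cd^{-0.8}$. Gaussian concentration and a union bound apply.

In (U), we have $\mathbb E_G\mathbb E_X\sum_ue^{|\eta_u|^2/4}\le Cd$. Markov's inequality applies. □

Let $\mathcal D$ be the set of monomials of degree at most four in the entries of $h^{l-1}$, of $\hat h^{l-1}$, and of their first derivatives in the weights. It has $O(d^{12})$ members and depends only on earlier weights. An **old function of size $i$** is a sum

$$\sum_{\mu\in\mathcal D}c_\mu(x_1)\,\mu(X),\qquad |c_\mu|\le(d+|x_1|)^i.$$

The coefficients take values in a Euclidean space and *may depend on all the weights*.

Fix one of the gate systems. For a multiset $I$ of gates, possibly from several cells, let $\Psi_I$ be their product, with $\Psi_\emptyset=1$. Let $\chi_I$ be the product of the cutoffs of those cells. Given $k$, call $I$ *principal* if it consists of $k$ gates from $k$ distinct cells.

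**Lemma B.2 (Separation).** *For each $i$, outside an event of probability $C_id^{-2}$, regular weights have the following property. Let $1\le k\le4$, and let $F=\sum_{|I|\le k}\Psi_Ig_I$ with each $g_I$ old of size $i$. Then*

$$\sum_{I\ {\rm principal}}\|\chi_I^{(i)}g_I\|^2\le M_i\|F\|^2+d^{-i}, \tag{7}$$

*where $M_i=C_i$ in (C) and $M_i=d^{C_i}$ in (U).*

*Proof.* Condition on earlier weights that are regular. The integer $D$ will be chosen at the end.

*Step 1: dual functions.* The analytic functions $z^\beta\Psi_j$, for $|\beta|<D$ and $0\le j\le J$, are linearly independent on the unit ball. They therefore have bounded duals $\omega_{\beta j}$ for Lebesgue measure, supported in that ball. Let $\gamma_{b,s}$ be the density of $\mathcal N(b,s^2I)$. For $j\ge1$, set

$$\psi_j(z;b,s)=\gamma_{b,s}(z)^{-1}\sum_{|\beta|<D}\Big(\int w^\beta\gamma_{b,s}(w)\,dw\Big)\,\omega_{\beta j}(z).$$

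For every polynomial $P$ of degree less than $D$,

$$\int\psi_j\Psi_{j'}P\,\gamma_{b,s}=\delta_{jj'}\int P\,\gamma_{b,s}\qquad(0\le j'\le J). \tag{8}$$

In cell $u$, use $b=b_u$ and $s=\tau|Y|/\sqrt d$. Where $\chi_u=1$ we have $c_0\tau\le s\le\tau$, and hence

$$|\psi_j|\le\Lambda:=C_De^{CT_i^2}.$$

The constant in the exponent does not depend on $D$. We take $\Lambda\ge1$.

*Step 2: the test function.* Let $\psi_I$ be the product of the duals of the gates in $I$. Put $\mathcal T=\sum_{I\text{ principal}}\chi_I\psi_Ig_I$, and let $\mathcal A$ be the left side of (7).

For $\mu,\mu'\in\mathcal D$ and principal $I$, consider the functions $\Xi$ of the two forms

$$\chi_I\,\mu\mu'\,(\psi_I\Psi_{I'}-\delta_{II'}),\qquad \chi_I\chi_{I'}\,\mu\mu'\,\psi_I\psi_{I'}. \tag{9}$$

In the first form, $|I'|\le k$. In the second, $I'$ is principal and has a different set of cells from $I$. There are at most $d^C$ such functions, and none depends on $F$. Define

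$$\mathcal E=\sum_\Xi\mathbb E_{x_1}\big[(d+|x_1|)^{2i}\,|\mathbb E_{x_2}\Xi|\big].$$

Only boundedly many principal $I$ share a given set of cells. Expanding the old functions therefore gives

$$\mathcal A\le\mathbb E\langle\mathcal T,F\rangle+\mathcal E,\qquad \|\mathcal T\|^2\le M\mathcal A+\mathcal E,\qquad M=C\Lambda^8.$$

Since $\mathbb E\langle\mathcal T,F\rangle\le\|\mathcal T\|^2/(2M)+M\|F\|^2/2$, we obtain $\mathcal A\le M\|F\|^2+3\mathcal E$.

*Step 3: the error.* Condition on $x_1$ and $(I-\Pi)G$. For fixed $x_2$ with $Y\neq0$, the vector $\zeta=YG/|Y|$ is standard Gaussian, and $z_u=b_u+s\zeta_u$. Each $\Xi$ is thus a function of $(x_2,\zeta)$.

As a function of $\zeta$, it is orthogonal to all polynomials of degree less than $D$. Indeed, if some cell of $I$ is absent from $I'$, integrate over that cell and use (8) with $j'=0$. Otherwise $\Xi$ has the first form, $I'$ has exactly one gate in each cell of $I$, and (8) applies cell by cell.

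For two tokens $x_2,x_2'$, the vectors $\zeta,\zeta'$ have correlation $\varrho=\langle Y,Y'\rangle/(|Y||Y'|)$. Expansion in Hermite polynomials gives

$$|\mathbb E_{\Pi G}[\Xi\,\Xi']|\le|\varrho|^D\,(\mathbb E_\zeta\Xi^2)^{1/2}(\mathbb E_\zeta\Xi'^2)^{1/2}.$$

On the support of the cutoffs, $|\varrho|\le|\langle Y,Y'\rangle|/(c_0^2d)$. Also $(\mathbb E_{X,G}\Xi^4)^{1/4}\le d^C\Lambda^8$. Cauchy–Schwarz and Lemma A.4 now yield

$$\mathbb E_{x_1,G}(\mathbb E_{x_2}\Xi)^2\le C_Dd^{C-0.4D}\Lambda^{16}.$$

Hence

$$\mathbb E_G\mathcal E\le C_{i,D}\,d^{\,C+2i+Ci^2-0.2D},$$

with $C$ independent of $D$. Choose $D=D(i)$ so that the exponent is at most $-i-2$, and apply Markov's inequality. □

### B.2 Reduction to Negligible Sequences

Define a complement $\mathcal C$ of $\mathfrak g_\theta$ by two conditions:

- In each group, the query–key component is orthogonal to the query–key gauge directions.
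- In each attention cell and each gated cell,
$$\sum_\alpha\delta W_{u\alpha}W_{u\alpha}^\top=0. \tag{10}$$

By (W2), every direction differs from a unique element of $\mathcal C$ by a gauge direction. It suffices to bound $\mathcal F_\theta$ from below on $\mathcal C$.

Let $\Omega_j$ be the event that $\theta$ is regular, Lemma B.1 holds, and Lemma B.2 holds for all $i\le j$, all sublayers and all our gate systems. We claim that there is a $j$ such that, for every $d\ge j$ and every model satisfying A1–A5, on $\Omega_j$,

$$\|\delta f\|\ge\epsilon_j|\xi|\quad(\xi\in\mathcal C),\qquad \epsilon_j=\begin{cases}1/j&\text{in (C)},\\ d^{-j}&\text{in (U)}.\end{cases}$$

This claim gives the lower bounds in Theorems 3.2 and 4.1. Suppose it fails. For each $j$, choose a counterexample with $d\ge j$, $\theta\in\Omega_j$ and $|\xi|=1$. From now on we work along this sequence.

A numerical sequence is *negligible* if it is $o(1)$ in (C), or $O(d^{-p})$ for every $p$ in (U). It is *moderate* if it is $O(1)$ in (C), or $d^{O(1)}$ in (U). A nonnegative sequence with no negligible subsequence eventually has a moderate reciprocal.

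Write $F\approx0$ if $\|F\|$ is negligible. Write $(g_u)\approx0$ if $\sum_u\|g_u\|^2$ is negligible. We have $\delta f\approx0$, and we will deduce $\xi\approx0$.

By Cauchy–Schwarz,

$$\Big(\sum_u\|v_ug_u\|^2\Big)^2\le\sum_u\|g_u\|^2\,\sum_u\big\||v_u|^2g_u\big\|^2. \tag{11}$$

So multiplication preserves negligibility in (U) when both factors are tempered. It does so in (C) when the $v_u$ are multipliers and $(g_u)$ has bounded Sobolev norms of all orders.

**Lemma B.3.** *Let $F=g_0+\sum_{u,\,j\ge1}\Psi_j(z_u)g_{uj}$ have old coefficients of bounded size. In (C), assume also that $\sum\|g_{uj}\|_1^2=O(1)$. If $F\approx0$, then $(g_{uj})\approx0$.*

*Proof.* By (7), for each fixed $i$, the sum $\sum\|\chi_u^{(i)}g_{uj}\|^2$ is at most $d^{-i}$ plus a negligible quantity. It remains to remove the cutoffs.

In (U), Lemmas A.4 and B.1 bound $\mathbb P(\chi_u^{(i)}=0)$ by $d^{C-ci^2}$ plus a negligible quantity. The coefficients are tempered and $i$ is arbitrary, so the claim follows.

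In (C), the same lemmas give $\mathbb P(\chi_u^{(i)}=0)\le\eta:=C/i^2$ for large $d$. We use the entropy inequality and the logarithmic Sobolev inequality (Gross, 1975):

$$\mathbb E[g^2V]\le\operatorname{Ent}(g^2)+\|g\|^2\log\mathbb Ee^V,\qquad \operatorname{Ent}(g^2)\le2\|\nabla g\|^2.$$

Taking $V=(1-\chi_u)\log(1/\eta)$ gives $\|(1-\chi_u)g\|^2\le2\|g\|_1^2/\log(1/\eta)$. Sum over all components, pass to the limit along the sequence, and then let $i\to\infty$. □

### B.3 Non-Degeneracy of Hidden States

**Lemma B.4.** *Let $l$ be even and $1\le k\le4$. Let $P$ be a polynomial of degree at most $k$ whose coefficients are tempered functions of $x_1$. If $P(h^l)\approx0$, then its symmetric coefficient tensor $P_k$ of degree $k$ satisfies $P_k\approx0$.*

*Proof.* For $l=0$, projecting onto Hermite degree $k$ in $x_2$ gives $\|P_k\|\le C\|P(h^0)\|$.

For $l>0$, substitute (3) and use gate system 3. All coefficients are old, and the principal ones are $k!\,P_k(W_{u_1},\dots,W_{u_k})$.

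For large fixed $i$, Lemma B.1 shows that at least $7d/4$ neurons have $\chi_u^{(i)}=1$ whenever $|Y|\ge c_0\sqrt d$. Apply (W3) successively to the sums over $u_k,\dots,u_1$, excluding at most three indices each time. This gives the pointwise bound

$$\sum_{I\ {\rm principal}}\chi_I|g_I|^2\ge c\,|P_k|^2\,\mathbf 1\{|Y|\ge c_0\sqrt d\}.$$

Now use (7) with arbitrary $i$. The remaining event contributes negligibly by Lemma A.4. □

**Lemma B.5.** *Let $l$ be even and write $\hat h=\hat h^l$. Suppose*

$$\hat h\Delta\hat h^\top+\hat h\,b(x_1)+e(x_1)\approx0,$$

*where $\Delta$ is a constant symmetric matrix of bounded rank and norm, and $b,e$ are tempered. In (C), assume that $b$ has bounded moments and takes values in a subspace of bounded dimension. Then $\Delta\approx0$ and $b\approx0$.*

*Proof.* In (C), the functions $h\Delta h^\top$ and $hb$ have bounded moments by Lemma A.3. By Lemma A.4 we may replace $\hat h$ by $h/\bar r$. Lemma B.4 gives $\Delta\approx0$. Because its rank is bounded, $h\Delta h^\top\approx0$. A second application gives $b\approx0$.

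In (U), multiply by $r^2(h\Delta h^\top+er^2-r\,hb)$ to obtain

$$(h\Delta h^\top+er^2)^2-r^2(hb)^2\approx0.$$

This is a polynomial in $h$, since $r^2=\varepsilon+|h|^2/d$. Apply Lemma B.4, subtract the leading part, and repeat. All coefficients are negligible. The constant term gives $e\approx0$. The quadratic term then gives $b\approx0$, and the quartic term gives $\Delta\approx0$. □

**Lemma B.6.** *There is a moderate $M$ such that the following hold for all constant columns $b$ and all constant matrices $\Delta=\Delta^\top$ and $\Delta_1$ of rank at most $4d_k$.*

1. *For even $l$: $|b|\le M\|\hat h^lb\|_*$ and $|b|\le M\|\hat h_1^lb\|$.*
2. *For odd $l$: $|b|\le M\|\hat h^lb\|$.*
3. *At even levels: $|\Delta|+|\Delta_1|\le M\|\hat h\Delta\hat h^\top-\hat h\Delta_1\hat h_1^\top\|$.*

*In particular, $|b|\le M\|\nu_ub\|$ in every cell.*

*Proof.* In each case, it suffices to rule out a normalized subsequence on which the norm on the right is negligible.

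The first bound in part 1 follows from Lemma B.5. For the second, multiply by the first row's $r$ and use the first-row version of Lemma B.4.

In part 3, Lemma B.5 gives $\Delta\approx0$ and $\Delta_1\hat h_1^\top\approx0$. Part 1 then gives $\Delta_1\approx0$.

For part 2, suppose $|b|=1$ and $\hat h^lb\approx0$. Then $h^lb\approx0$ by (11). Equation (3) and Lemma B.3 give $(\nu_uW_{u\alpha}b)\approx0$. Part 1 at level $l-1$, together with (W2), gives $W_{\rm out}b\approx0$. Hence

$$h^{l-1}b=h^lb-a_2^\circ W_{\rm out}b\approx0,$$

where Lemma A.3 is used in (C). This contradicts Lemma B.4.

The final statement follows from parts 1 and 2 and (W2), after enlarging $M$. □

### B.4 The Backward Pass

**Lemma B.7.** *If $\|\delta h^l\|_*$ is negligible, then in sublayer $l$,*

$$\delta W_{\rm out}\approx0,\qquad(\delta\nu_u)\approx0,\qquad(\delta y_{u\alpha})\approx0,$$

*and $\|\delta h^{l-1}\|_*$ is negligible.*

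*Proof.* Differentiating (3) gives

$$\delta h^l=\delta h^{l-1}+\delta e^l+\sum_{u,\alpha}\Big[\rho(y_{u\alpha})\big(\delta\nu_uW_{u\alpha}+\nu_u\delta W_{u\alpha}\big)+\rho'(y_{u\alpha})\,\delta y_{u\alpha}\,\nu_uW_{u\alpha}\Big]. \tag{12}$$

The gate coefficients are polynomials of degree at most three in $\hat h^{l-1}$ and $\delta\hat h^{l-1}$, so they are old. The gate-free term is old, and remains so after subtracting $\mathbb E[\delta h^l\mid x_1]$. In (C), Lemma A.3 supplies the Sobolev bound. Lemma B.3 therefore gives

$$(\delta\nu_uW_{u\alpha}+\nu_u\delta W_{u\alpha})\approx0,\qquad(\delta y_{u\alpha}\nu_uW_{u\alpha})\approx0 .$$

In the first family, the cross terms cancel after summing over $\alpha$, by (10). For plain neurons they vanish because $\delta\nu_u=0$. Each of the two summands is thus negligible. Property (W2) gives $(\delta\nu_u)\approx0$, and Lemma B.6 gives $\delta W_{\rm out}\approx0$.

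The second family and (W2) give $(\delta y_{u\alpha}\nu_u)\approx0$. Since $|\tanh\nu_{(1)}|\le|\nu|$, the vector with entries $\tanh(\nu_{u,(1)})\,\delta y_{u\alpha}$ is negligible. Lemma B.3 for gate system 2 gives $(\delta y_{u\alpha})\approx0$. For plain neurons this step is unnecessary.

It remains to bound the sum in (12). The terms containing $\delta\nu$ or $\delta y$ are negligible by (11) and (W1). The remaining terms add up to $a_2^\circ\delta W_{\rm out}$ plus a function of $x_1$. The norm of $a_2^\circ\delta W_{\rm out}$ is at most a moderate multiple of $|\delta W_{\rm out}|$. Hence $\|\delta h^{l-1}\|_*$ is negligible. □

Since $\|\delta h^{2L}\|_*\le\|\delta f\|$, the lemma applies to $l=2L,\dots,1$. At the end, $|\delta W_E|=\|\delta h^0\|_*$ is negligible.

### B.5 The Forward Pass

We show by induction on $l$ that $\delta W^l_{\rm in}\approx0$. Suppose all earlier components of $\xi$ are negligible. Removing them changes $(\delta\nu_u)$ and $(\delta y_{u\alpha})$ negligibly, by Lemma A.3 in (C) and by temperedness in (U). We may therefore take $\delta\hat H^{l-1}=0$.

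For a feed-forward sublayer, Lemma B.7 now says that $\hat h\,\delta W_{\rm in}\approx0$. Lemma B.6(2) gives $\delta W_{\rm in}\approx0$.

For attention, $\delta\nu=(\hat h-\hat h_1)\delta W_V$, so Lemma B.6(1) handles the value weights. In one group, abbreviate $Q_\alpha=W_Q^{(\alpha)}$ and $K=W_K$, and put $\Delta^\alpha_k=\delta(Q_\alpha R^kK^\top)$ for $k=0,1$. Then

$$\sqrt{d_k}\,\delta y_\alpha=\hat h\Delta_0^\alpha\hat h^\top-\hat h\Delta_1^\alpha\hat h_1^\top .$$

Let $\eta=\sum_\alpha(|\operatorname{Sym}\Delta_0^\alpha|+|\Delta_1^\alpha|)$. By Lemmas B.6(3) and B.7, the sum of $\eta^2$ over all groups is negligible.

By (W2), the matrices $K$, $Q_\alpha$ and $[Q_\alpha\mid K]$ have bounded left inverses. Let $K^+$ be that of $K$, and set $A=-R\,\delta K^\top(K^+)^\top R^{-1}$. Multiplying $\Delta_1^\alpha$ on the right by $(K^+)^\top R^{-1}$ gives

$$\delta Q_\alpha=Q_\alpha A+O(\eta).$$

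Substituting this into $\Delta_1^\alpha$ gives $\delta K^\top=-R^{-1}ARK^\top+O(\eta)$. Consequently,

$$\Delta_0^\alpha=Q_\alpha(A-R^{-1}AR)K^\top+O(\eta).$$

Apply the left inverse of $[Q_\alpha\mid K]$ to both sides of $\operatorname{Sym}\Delta_0^\alpha$. The off-diagonal block gives $A-R^{-1}AR=O(\eta)$. Since $R$ is fixed, $A$ lies within $O(\eta)$ of $\mathfrak c_R$.

Thus $((\delta Q_\alpha)_\alpha,\delta K)$ lies within $O(\eta)$ of a gauge direction. It is orthogonal to those directions, so its norm is $O(\eta)$. Summing squares over the groups completes the induction.

Every component of $\xi$ is negligible, contradicting $|\xi|=1$. This proves Theorem 3.2 and the gap in Theorem 4.1. ∎

## C Architectural Extensions

### C.1 Gaussian Initialization Is Unsaturated

Let all $W_0=0$. Given $X$ and the earlier weights, the blocks $Z_u$ are independent. Their entries are centered Gaussians of variance at most $\tau^2$. Hence $\mathbb E_G\mathbb E_X\exp(|Z|_\infty^2/4\tau^2)\le Cd$, and Markov's inequality gives the second condition in (2).

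For the first, note that $|a|^2\le C\Sigma$, where $\Sigma=\sum_u(1+|Z_u|^4)$. Conditional independence gives $\mathbb E(\Sigma-Cd)_+^4\le C'd^2$. By the inequalities of Jensen and Markov, $\mathbb E_X\Sigma\le(C+1)d$ whp. Now use (W1) and (1). This completes Theorem 4.1. ∎

### C.2 Proof of Proposition 4.2

We first take probability jointly over $X$ and the noise. Let $G$ be the noise in $W_{\rm out}^{2L-2}$, and put $w=\mathbf 1^\top G/\sqrt{m_F}$. This is a standard Gaussian vector.

Outside an event of probability $O(1/d)$, every hidden row has norm between $c\sqrt d$ and $C\sqrt d$, and every activation row has norm at most $C\sqrt d$. The upper bounds follow from (W1). The lower bound follows from the proof of (W4), with the second input set to zero.

Fix a position $t$. The entries of $a_t^{2L-2}$ are conditionally independent with bounded variance. Their common mean is $s^2/\sqrt{2\pi(1+s^2)}$, where $s\ge c$ is the standard deviation of the pre-activations. Their average $\bar a$ is therefore at least $c$, except with probability $O(1/d)$.

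Split $a_t^{2L-2}$ into $\bar a\mathbf 1^\top$ and its orthogonal part. This gives

$$\langle H_t^{2L-1},w\rangle=\tau\bar a\sqrt{m_F/d}\,|w|^2+E_1+E_2+E_3.$$

The three errors come from $H_t^{2L-3}$, from that orthogonal part, and from the last attention sublayer. Each is conditionally a centered Gaussian, with variance $O(d)$ outside an event of probability $O(1/d)$. Hence, except with probability $O(1/d)$,

$$\langle\hat H_t^{2L-1},w/|w|\rangle\ge c\sqrt d\quad\text{for all }t.$$

In the last sublayer, choose the neuron $u$ whose input noise minimizes $\langle G_u,w/|w|\rangle$. This minimum is at most $-\sqrt{\log d}$, except with probability $O(1/d)$. The component of $G_u$ orthogonal to $w$ is still standard Gaussian. So each pre-activation $y_{tu}$ is conditionally Gaussian, with mean at most $-c\sqrt{\log d}$ and variance at most $\tau^2$.

GELU has Gaussian decay at $-\infty$, so $\mathbb E\sigma(y_{tu})^2\le Cd^{-c}$. The exceptional events are absorbed by Cauchy–Schwarz, since $\mathbb E|Z|_\infty^4\le C\log^2d$.

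A direction that changes only this neuron's output row is orthogonal to $\mathfrak g_\theta$. It satisfies $\mathcal F_\theta(\xi)=|\xi|^2\sum_t\mathbb E_X\sigma(y_{tu})^2$. Markov's inequality finishes the proof. ∎

### C.3 Proof of Theorem 4.3

*The top band.* Lemma A.3 gives $\lambda_k\le C$ for all $k$. The subspace $\mathcal C$, with $\delta W_U=0$, has codimension $k_1$. Appendix B and the min–max principle give $\lambda_k\ge c$ for $k>k_1$.

*The zero band.* For $S\in\mathbb R^{d\times d}$, define $\xi_S$ by

$$\delta W_E=W_ES,\quad\delta W_{\rm in}=-SW_{\rm in},\quad\delta W_{\rm out}=W_{\rm out}S,\quad\delta W_U=-SW_U.$$

Antisymmetric $S$ generate rotations of the stream. Together with $\mathfrak g_\theta$, they give $k_0$ independent null directions.

*The middle band from above.* Let $\mathcal S$ be the space of symmetric $S$ satisfying the $2Ln$ conditions

$$\mathbb E\big[\hat H_t^lS(\hat H_t^l)^\top\big]=0\qquad(0\le l<2L,\ t\le n).$$

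Take $\xi=\xi'+\sqrt d\,\xi_S$, with $\xi'\in\mathcal C$ and $S\in\mathcal S$. Put $\Gamma^l=\delta H^l-\sqrt d\,H^lS$. Then $\delta f=\Gamma^{2L}W_U$.

The derivative of $N$ at $h$ in direction $hS$ is $\hat hS-(\hat hS\hat h^\top)\hat h/d$. Hence $\Gamma$ obeys the recursion (6) for the direction $\xi'$, with one extra term in row $t$ of $\delta Z$:

$$-(\hat H_tS\hat H_t^\top)\,\frac{\hat H_t}{\sqrt d}\,W_{\rm in}. \tag{13}$$

For $|S|\le1$, the scalar factor has mean zero. Its gradient is the transposed Jacobian of $\hat H_t$ applied to $2\hat H_tS$. By Lemmas A.2 and A.3, it is a multiplier. It follows that

$$\|\Gamma^l\|_k+\|\delta Z^l\|_k\le C_k(|\xi'|+|S|). \tag{14}$$

In particular $\mathcal F_\theta(\xi_S)\le C|S|^2/d$.

The space $\mathfrak g_\theta\oplus\{\xi_S:S\in\mathfrak{so}(d)\oplus\mathcal S\}$ has dimension at least $k_1-2Ln$. On it, $|\xi|\ge|\delta W_U|\ge|S|/B$. The min–max principle gives $\lambda_k\le C/d$ for $k\le k_1-2Ln$.

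*The middle band from below.* We claim that

$$\mathcal F_\theta(\xi'+\sqrt d\,\xi_S)\ge c(|\xi'|^2+|S|^2)\qquad(\xi'\in\mathcal C,\ S\in\mathcal S). \tag{15}$$

Otherwise, as in Appendix B.2, there is a sequence with $|\xi'|^2+|S|^2=1$ and $\Gamma^{2L}\approx0$.

The second row of $\Gamma$ satisfies (12), with $\delta W_{\rm out}$ taken from $\xi'$ and a different function of $x_1$. Its coefficients are old, and (14) supplies their Sobolev bounds. The proof of Lemma B.7 therefore applies and gives $(\delta\nu_u)\approx0$ in the first sublayer.

Collect that sublayer's value columns in $W_V$, and let $\delta W_V'$ be the corresponding component of $\xi'$. By (13), up to a function of $x_1$,

$$(\delta\nu_u)=\hat h\,\delta W_V'-d^{-1/2}(\hat hS\hat h^\top)\,\hat hW_V,\qquad h=x_2W_E.$$

Both terms have bounded moments, so we may replace $\hat h$ by $h/\bar r$. Project onto Hermite degree three in $x_2$. For each column $w$ of $W_V$,

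$$|\operatorname{Sym}(S\otimes w)|^2=\tfrac13|S|^2|w|^2+\tfrac23|Sw|^2 .$$

Summing over the columns gives $|S|^2|W_V|^2/d\to0$. By A2 and (W2), we have $|W_V|^2\ge cd$, so $S\approx0$.

By (14), it follows that $\mathcal F_\theta(\xi')\to0$. Appendix B then gives $\xi'\approx0$. This contradiction proves (15).

Since $|\xi_S|\le C|S|$, inequality (15) gives $\mathcal F_\theta(\xi)\ge c|\xi|^2/d$ on a subspace of codimension at most $k_0+2Ln$. The min–max principle completes the proof. ∎

## D Optimization Implications

**Proof of Corollary 5.1.** By (6),

$$|\delta f(X)|\le C(\sqrt d+|X|)\big(1+\max_l|Z^l|_\infty\big)^C|\xi|.$$

So the single-input Fisher matrix has norm at most $\Lambda=d^{1+\epsilon/2}$, outside an event of probability $O(d^{-p})$ for every $p$. Replacing it by zero on that event decreases it and changes its mean by $o(1)$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $q\times q$ matrices have norm at most $\Lambda$, and the mean of their sum is at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $qe^{-\mu/(8\Lambda)}$. Apply this on $\mathfrak g_\theta^\perp$, where $q=O(d^2)$ and $\mu$ is a constant times the sample size.

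Conversely, each input contributes rank at most $nd$, whereas $\dim\mathfrak g_\theta^\perp\ge d^2$. ∎

**Proof of Corollary 5.2.** Let $c,C$ be the constants of Theorem 3.2. Near $\theta$, the orbit is a smooth manifold of zeros of $\ell$. By continuity, in a small neighborhood the Hessian has norm at most $2C$, and along the orbit it is at least $c/2$ on normal directions.

Taylor expansion at the nearest orbit point shows, after shrinking the neighborhood, that $\ell$ is comparable to the squared distance to the orbit and that $|\nabla\ell|^2\ge(c/2)\ell$. A step of size $1/(2C)$ therefore multiplies $\ell$ by at most $1-c/(8C)$. The step lengths are $O(\sqrt\ell)$ and hence summable. Iterates that start close enough remain in the neighborhood and converge to the orbit. ∎

**Proof of Corollary 5.3.** On the unit ball about $\theta$, the second derivatives of $f$ in the weights have $L^2$ norm at most $d^{O(1)}$. For $\xi\in\mathfrak g_\theta^\perp$ with $|\xi|=t\le d^{-C}$, Theorem 3.2 therefore gives $\|f_{\theta+\xi}-f_{\theta-\xi}\|\ge2ct$.

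By the Borsuk–Ulam theorem, the encoder takes the same value at some such pair $\theta\pm\xi$. The decoder has error at least $ct$ at one of the two points. ∎
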